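# A randomized maximization algorithm for band matrices that is asymptotically faster than dynamic programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— Alamo, Muñoz de la Peña and Camacho solve binary quadratic programs with $N$ variables and band size $L$ in $O(N^22^L)$ operations. Classical dynamic programming needs $O(N2^L)$. This note lowers the second bound by a power of $L$, for arbitrary real data and all $N\ge L$. For every fixed $c<1/4$, a randomized algorithm that always returns an exact maximizer runs in expected time $O(N2^L/L^c)$. If an error probability of $2^{-L}/N$ is allowed, every fixed $c<1/3$ is attained. Time is measured on a random access machine with words of $O(L+\log N)$ bits, in which real numbers are only added, subtracted and compared. The gain is asymptotic in $L$.**

***Index Terms*— Binary quadratic programming; Band matrices; Dynamic programming; Randomized algorithms; Min-max predictive control.**

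## I. INTRODUCTION

A binary quadratic program (BQP) asks for the maximum of a quadratic function over the vertices of a hypercube. In min-max model predictive control (MPC), one such program is solved for each evaluation of the worst case cost, and suitable formulations give its matrix a band structure [2]. For $N$ variables and band size $L$, Alamo, Muñoz de la Peña and Camacho [1] find the maximum in $O(N^22^L)$ operations, none of which is a multiplication or a division.

The sharper bound $O(N2^L)$ is classical. It is the cost of the Viterbi recursion [3] in the form given by Ungerboeck [4]; see [5] for bounded treewidth. No better bound for arbitrary real data and all $N$ seems to be known, and the related accelerations do not provide one:

- The faster Viterbi algorithm of [6] costs $O(S^2/\log S)$ per step on a dense time-invariant model with $S$ states. The present problem has only $2S$ transitions per step.
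- Short integers can be packed into machine words. However, the integers that replace general real data in the Frank–Tardos reduction [7] are too long for this.
- The announced refutation of the Exponential Time Hypothesis has led to algorithms for weighted problems that are subexponential in the size of the whole instance [8], [9]. They may be preferable when $N$ is comparable to $L$, but their dependence on $N$ is not polynomial.

Moreover, the base $2$ cannot be lowered under the primal pathwidth hypothesis of Lampis [10], which remains open [11]; see Section VI.

This note shows that the bound $N2^L$ can nevertheless be divided by a power of $L$. A block of $k$ variables is eliminated at a cost of about $k^\varepsilon$ operations per candidate instead of $k$. The intermediate real values are never computed. Random sampling reduces most comparisons between them to comparisons that involve only a $k\times k$ corner of the matrix, and these are performed many at a time by table lookup.

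Several tools are borrowed. The tabulated simulation of tape machines is due to Hopcroft, Paul and Valiant [12]. Cancelling a common term from a comparison is Fredman's trick [13]. The sampling estimates are of Clarkson–Shor type [14]. Algorithms 2 and 3 adapt the use of samples in the local sorting and set-maxima algorithms of Goddard, Kenyon, King and Schulman [15], which count only comparisons and have no additive offsets. Property 5 uses the enumeration idea of Eppstein [16], and the appendix uses the fingerprint comparison of Nisan [17].

Section II fixes the notation and the machine model, and Section III states the result. The algorithm is developed in Section IV, illustrated in Section V and analyzed in Section VI. Section VII concludes. The appendix treats the variant with a small error probability.

## II. PRELIMINARY NOTATION

Let $B_n=\{-1,1\}^n$. The $i$-th component of $w$ is $w(i)$, and $\bar 0_n$ is the zero vector of dimension $n$. Logarithms are binary.

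Real numbers can be stored, added, subtracted and compared at unit cost. Integer words have $O(L+\log N)$ bits, the length needed to address the data and a table of $2^L$ candidates. The unit cost word operations are addition, subtraction, comparison, shifts, bitwise Boolean operations, memory access and drawing a random word. *Time* counts all operations, including the construction of tables.

A constant $\varepsilon\in(0,1)$ is fixed throughout. Hidden constants may depend on it, and $\tilde O(\cdot)$ hides a factor $(\log L)^{O(1)}$.

## III. PROBLEM FORMULATION

Let $2\le L\le N$ and $q\in\mathbb R^N$. Let $M=\{m_{ij}\}$ be a real symmetric $N\times N$ matrix with $m_{ij}=0$ for $|i-j|\ge L$. The *L-Band problem* of [1] is to find the value and a maximizer of

$$\gamma^*=\max_{w\in B_N}F(w),\qquad F(w)=w^TMw+q^Tw. \tag{1}$$

**Theorem 1:** The following statements hold in the model of Section II, for every input.

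(a) For each fixed $0<c<1/4$, a randomized algorithm always solves (1) exactly. Its time is $O(N2^L/L^c)$, both in expectation and with probability at least $1-\exp(-2^{L/2})$.

(b) For each fixed $0<c<1/3$, a randomized algorithm solves (1) exactly with probability at least $1-2^{-L}/N$, in expected time $O(N2^L/L^c)$.

Neither algorithm ever takes more than $O(N2^L)$ time.

### A. Min-Max Model Predictive Control

For a fixed state and input sequence, the cost in the band formulation of [2] is a convex quadratic function of the disturbance sequence. Its maximum over the unit box is attained at a vertex, so it is an instance of (1) up to an additive constant. Theorem 1 therefore bounds the cost of each inner maximization. It adds no approximation error.

## IV. L-BAND MAXIMIZATION ALGORITHM

In this section $L$ exceeds a constant depending on $\varepsilon$. Let $k$ be the largest power of two with $k^4\le L$, and let $K=2^k$. By appending fewer than $k$ variables with zero coefficients, assume that $k$ divides $N-L+1$.

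**Definition 1:** For $L-1\le i\le N$ and $s\in B_{L-1}$, let $\Gamma_i(s)$ be the maximum of $F([w^T\ \bar0_{N-i}^T]^T)$ over the vectors $w\in B_i$ with suffix $s$.

Thus $\gamma^*=\max_s\Gamma_N(s)$. Split the suffix as $(x,z)$, with $x\in B_k$ and $z\in B_{L-1-k}$, and let $y\in B_k$ hold the next $k$ components. Subscripts $x,z,y$ denote the corresponding blocks of $M$ and $q$.

**Property 1:** The matrix $A=2M_{xy}$ is lower triangular, and

$$\Gamma_{i+k}(z,y)=G(z,y)+\max_{x\in B_k}\{\Gamma_i(x,z)+x^TAy\}, \tag{2}$$

where $G(z,y)=2z^TM_{zy}y+y^TM_{yy}y+q_y^Ty$. The functions $G$ and $\Gamma_{L-1}$ can be tabulated in time $O(2^L)$.

*Proof:* The positions of $x(\mu)$ and $y(\nu)$ differ by $L-1+\nu-\mu$, so $a_{\mu\nu}=0$ for $\nu>\mu$. Components preceding $x$ do not interact with $y$. Appending $y$ therefore adds exactly $x^TAy+G(z,y)$ to the objective, which gives (2).

An affine function on $B_r$ is tabulated in time $O(2^r)$ by adding one variable at a time. A quadratic function of $(w,t)\in B_{r-1}\times B_1$ is a quadratic function of $w$ plus $t$ times an affine function of $w$. By induction, it is also tabulated in time $O(2^r)$. ■

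**Definition 2:** Given $f:B_k\to\mathbb R$, the *block problem* is to find, for every $y\in B_k$, a vector $x\in B_k$ maximizing
$$h(x,y)=f(x)+x^TAy.$$

Equation (2) consists of $2^{L-1-k}$ block problems, one for each $z$, all with the same matrix $A$. Each will be solved in expected time $\tilde O(k^\varepsilon K)$.

### A. Packed lists

An *offset* is an integer $k\times k$ matrix $D$ with entries of absolute value at most $k^3$. Its *value* is $\langle D\rangle=\sum_{\mu,\nu}d_{\mu\nu}a_{\mu\nu}$. In particular, $x^TAy=\langle xy^T\rangle$.

A *record* is a string of $b=\Theta(k^2\log k)$ bits, with $b$ a power of two. It can hold a constant number of offsets and of fields with $O(k\log k)$ bits. A *packed* list or array stores $\Theta(L/b)$ records per word. A *scan* is a forward or backward pass over a constant number of lists that remembers $O(1)$ records and writes $O(1)$ records per step.

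**Property 2:** After preprocessing $A$ in time $O(2^{L/2})$, the following statements hold for $K/k\le n\le K$.

(a) Accessing one record, adding or subtracting two offsets, and obtaining the value of an offset take time $O(1)$.

(b) A packed list of $O(kn)$ records can be scanned or sorted in time $\tilde O(n)$. The sorting keys may include values of offsets.

(c) A packed list of $O(kn)$ reads, or of $O(kn)$ writes at distinct addresses, can be executed on a packed array of $O(k^2n)$ records in time $\tilde O(n)$.

*Proof:* There are $2^{O(b)}=2^{o(L)}$ offsets. Tabulate their values, their order, and their sums and differences. This gives (a).

Consider a machine with a constant number of tapes, one record per cell, and $O(1)$ records of internal state. Its transition rule may be any function computable in time $2^{o(L)}$, so it may compare values of offsets. Store $\eta$ consecutive cells in each word. The next $\eta$ steps are determined by the state, the positions of the heads within their words, and the three words around each head.

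Choose a power of two $\eta=\Theta(L/b)$ such that this information has at most $L/4$ bits. The effect of $\eta$ steps can then be tabulated in time $2^{L/4+o(L)}$. Afterwards, $t$ steps are simulated in time

$$O(1+tb/L). \tag{3}$$

Only a constant number of machines is needed, since parameters can be placed in the initial state.

A scan or a merge sort of $O(kn)$ records takes $O(k^2n)$ steps, because $\log(kn)=O(k)$. For (c), sort the requests by address, pass over them together with the array, and sort the answers back. This also takes $O(k^2n)$ steps. Since $k^2b/L=O(\log k)$, (b) and (c) follow from (3). ■

All grouping, filtering and copying of records below is done by Property 2.

### B. Deciding many comparisons at once

**Definition 3:** Let $n\in\{K/k,K\}$. A *batch of order $n$* consists of sets $U,V\subseteq\{1,\dots,n\}$, real numbers $(\alpha_u)_{u\in U}$ and $(\beta_v)_{v\in V}$, and a packed list of at most $kn$ *tests*. A test $\tau=(u,v,D)$ has left index $u\in U$, right index $v\in V$, offset $D$ and value
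$$[\tau]=\alpha_u+\beta_v+\langle D\rangle.$$
It is *true* if $[\tau]\ge0$. To *decide* the batch is to mark its true tests in the packed list.

One test can be evaluated *directly* in time $O(1)$, so a batch can be decided in time $O(kn)$. Three operations are used to do better.

*Negation.* Changing the signs of $\alpha$, $\beta$ and all offsets negates every value.

*Subtraction.* If $\tau=(u,v,D)$ and $\pi=(u',v,D')$ have the same right index, then
$$[\tau]-[\pi]=-\alpha_{u'}+\alpha_u+\langle D-D'\rangle.$$
Write $\tau-\pi=(u',u,D-D')$. Suppose that at most one *pivot* $\pi_v$ is chosen for each $v$, and that all pivots have left indices in $U'\subseteq U$. Then the tests $\tau-\pi_v$ form a batch with left set $U'$ and right set $U$, whose real numbers are $-\alpha$ and $\alpha$ respectively.

*Thinning.* A *bundle* is the set of tests with a given pair $(u,v)$. Cut each bundle into pieces of exactly $k$ tests and a remainder of fewer than $k$. There are at most $n$ pieces. Sort each piece by offset value, decide it by binary search with direct evaluations, and remove it. Every remaining bundle has fewer than $k$ tests.

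Each of these operations takes time $\tilde O(n)$.

The first algorithm handles batches with few indices. It has a *weak* mode, in which an input test is *good* if its value is nonnegative, and a *strict* mode, in which an input test is good if its value is positive. In both modes, a test created by subtraction is good if its value is nonnegative. Each test carries the number of the input test from which it descends, called its *ancestor*.

Let $\varphi_0=\varphi_1=1$ and $\varphi_{i+1}=\varphi_i+\varphi_{i-1}$, and put $p_i=k^{-\varphi_{i-1}}$.

**Algorithm 1:** Certification of good tests. Set $U_0=V$ and $U_1=U$. At stage $i=1,2,\dots$, the current batch has left set $U_i$ and right set $U_{i-1}$.

1. Thin the batch. Certify the ancestors of the good tests that are removed.
2. If $p_i\le1/n$, stop.
3. Form $U_{i+1}$ by keeping each element of $U_i$ independently with probability $p_i$. Evaluate directly all tests with left index in $U_{i+1}$.
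4. For each right index $v$, let $\pi_v$ have the least value among the good tests at $v$ evaluated in step 3.
5. Replace each test $\tau$ at $v$ by $\tau-\pi_v$. If $\pi_v$ does not exist, discard the tests at $v$.

**Property 3:** A batch of order $n$ whose offsets have entries $O(1)$ can be decided, without error, in expected time $\tilde O(n+k^2(|U|+|V|))$.

*Proof:* Since $\varphi_i\ge2^{(i-1)/2}$ and $k^k\ge n$, there are at most $2\log k+2$ stages. Each stage at most doubles the largest absolute entry of the offsets. All entries therefore remain $O(k^2)$, within the permitted range. Step 3 evaluates at most $p_ikn\le n$ tests in expectation. Hence Algorithm 1 takes expected time $\tilde O(n)$.

If $\tau-\pi_v$ is good, then $[\tau]\ge[\pi_v]$, so $\tau$ is good. By induction, only good input tests are certified.

Call a good test *lost* at a stage if it survives thinning but has no good replacement. Every good input test is either certified or is the ancestor of a lost test.

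Condition on the batch after thinning at a stage $i$ other than the last, and fix $v$. Consider the left indices that occur in good tests at $v$, and order them by the least value of these tests. If a good test $\tau=(u,v,D)$ is lost, then neither $u$ nor an earlier index belongs to $U_{i+1}$, for otherwise $[\pi_v]\le[\tau]$. The initial run of unsampled indices has expected length at most $1/p_i$, and each index accounts for fewer than $k$ tests. The expected loss at $v$ is thus at most $k/p_i$. This bound also holds at the last stage, where $v$ has fewer than $kn\le k/p_i$ tests.

Let $S=|U|+|V|$. From $\mathbb E|U_{i+1}|=p_i\,\mathbb E|U_i|$, induction gives $\mathbb E|U_i|\le Sk^{1-\varphi_i}$. The expected loss at stage $i$ is therefore at most
$$\frac{k}{p_i}\,\mathbb E|U_{i-1}|\le k^{1+\varphi_{i-1}}\,S\,k^{1-\varphi_{i-1}}=k^2S.$$

Run the weak mode on the batch and the strict mode on its negation. Each test is good in exactly one run. In expectation, $O(k^2S\log k)$ tests are certified in neither run. Evaluate these directly. ■

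The second algorithm reduces a general batch to batches with few indices. Let $p$ be the largest power of two not exceeding $k^{-\varepsilon}$, and let $H=1+\lceil2/\varepsilon\rceil$.

**Algorithm 2:** Decision of a batch at recursion depth $d$, initially $d=0$.

1. If $d=H$, apply Property 3 and return.
2. Thin the batch and sort each remaining bundle by offset value.
3. Decide all bundles by simultaneous binary searches, in $\log k$ phases. A phase opens at most one test from each bundle. To decide the open tests, repeat steps a)–c) $6\log k$ times, and then evaluate directly those still open.

   a) Form $U'$ by keeping each element of $U$ independently with probability $p$.

   b) For each $v$, choose $\pi_v$ uniformly among the open tests at $v$ with left index in $U'$, if there are any. Evaluate it directly.

   c) Form the batch of differences $\tau-\pi_v$, with $\tau$ open. Decide it and its negation at depth $d+1$. Close $\tau$ as true if $[\tau]\ge[\pi_v]\ge0$, and as false if $[\tau]\le[\pi_v]<0$.

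**Property 4:** Algorithm 2 decides a batch of order $n$ whose offsets have entries $O(1)$, without error, in expected time $\tilde O(k^\varepsilon n)$.

*Proof:* Every inference in step c) is valid, so only the time needs proof.

Suppose that $v$ has $m$ open tests, $a$ of them true. Their left indices are distinct. By symmetry, the pivot is uniform among the $m$ tests, given that it exists. If the pivot is the $j$-th largest true test or the $j$-th smallest false test, at least $j$ tests are closed. The mean number closed is then at least
$$\frac{a^2+(m-a)^2}{2m}\ge\frac m4.$$

If $m\ge1/p$, a pivot exists with probability at least $1-e^{-1}>1/2$. Hence, for every $m$, the expected number left open at $v$ is at most $\frac78m+\frac1{8p}$. A phase starts with at most $kn$ open tests, and $(7/8)^6<1/2$. It therefore ends with at most $n+n/p$ open tests in expectation. Thus a call at depth less than $H$ takes expected time $\tilde O(k^\varepsilon n)$, excluding its recursive calls.

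The recursion tree has a fixed shape, with $12\log^2k$ children per internal node and constant depth. In particular, all input offsets at its leaves have entries $O(1)$. The left set of a child is a sample of the left set of its parent, and the right set of the child is the left set of its parent. At each leaf, therefore,
$$\mathbb E(|U|+|V|)\le np^H+np^{H-1}\le2n/k^2.$$
By Property 3, each leaf takes expected time $\tilde O(n)$. Summing over the $(\log k)^{O(1)}$ nodes proves the claim. ■

### C. Eliminating vertices from the hypothesis set

**Definition 4:** A function $\phi:B_k\to\mathbb R\cup\{-\infty\}$ is *compressed* if it is given by real numbers $\rho_1,\dots,\rho_{K/k}$ and a packed array of the following kind. For each argument, the array holds either the symbol $-\infty$ or a pair $(u,D)$ representing the value $\rho_u+\langle D\rangle$. Here $D$ is zero or an outer product of two vectors of $B_k$.

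**Property 5:** Let $\phi$ be compressed. In expected time $\tilde O(k^\varepsilon K)$ one can produce a packed array that lists, for every $y\in B_k$, the $2k$ best vectors $x$ for the score $\phi(x)+x^TAy$, in nonincreasing order of score. The same holds with the roles exchanged, that is, for every $x$ and the score $\phi(y)+x^TAy$.

*Proof:* Break ties lexicographically. The computation is described for $K$ processors sharing an array of $O(kK)$ records. In one *round*, each processor makes $O(1)$ reads, local steps and writes to its own cells, and at most one comparison of scores.

A comparison involving $-\infty$ is settled locally. Any other comparison is one test, with $\alpha=\rho$, $\beta=-\rho$ and offset $D-D'+xy^T-x'y^T$, where $x$ is the vector favored in a tie. The comparisons of one round thus form a batch of order $K/k$. By Properties 2 and 4, a round takes expected time $\tilde O(k^\varepsilon K/k)$. It remains to show that $O(k\log k)$ rounds suffice.

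*Tournaments.* For $0\le d\le k$, a *node of level $d$* is a choice of $x(d+1),\dots,x(k)$ and $y(1),\dots,y(d)$. Its *face* consists of the $2^d$ vectors $x$ with these last components. There are $K$ nodes at each level. If $x,x'$ belong to the face, then $(x-x')^TAy$ depends only on $y(1),\dots,y(d)$, because $A$ is lower triangular. The node therefore determines the order of its face. Call the best vector of the face its *winner*.

For $d\ge1$, a node has two children of level $d-1$, obtained by fixing $x(d)$ and dropping $y(d)$. Its winner is the better of their winners. For a fixed $y$, the nodes consistent with $y$ form a knockout tournament on $B_k$.

The winner $x^*$ of a node of level $d$ has beaten $d$ *rivals*. Rival number $e$ is the winner of the node of level $e-1$ given by
$$-x^*(e),\,x^*(e+1),\dots,x^*(k)\quad\text{and}\quad y(1),\dots,y(e-1).$$
At each node, store the winner and the numbers $1,\dots,d$ sorted from the best rival to the worst. This takes $O(k\log k)$ bits.

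The record of a node is obtained from that of its winning child by inserting one rival by binary search. With one processor per node, each level takes $O(\log k)$ rounds.

*Enumeration.* Now assign one processor to each $y$. In the tournament for $y$, every vector has a sorted list of the vectors it has beaten, stored at the highest node it wins. Every vector other than the overall winner occurs in exactly one such list. Define its *parent* to be its predecessor in that list, or the owner of the list if it comes first.

A parent is better than its children and has at most two of them. The parent relation is therefore a binary tree on $B_k$, rooted at the overall winner. Represent a vector by the node that stores the list in which it occurs and by its position there. Its children are then found with $O(1)$ reads.

Start a binary heap with the overall winner. Then, $2k$ times, remove and output the best element and insert its children. This lists the $2k$ best vectors in order, using $O(k)$ records and $O(k\log k)$ rounds.

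For the second statement, note that $A^T$ becomes lower triangular when the order of the components is reversed. ■

The next algorithm keeps a hypothesis set $X\subseteq B_k$ and, for each $y$, an *incumbent*. To *offer* $x$ to $y$ is to make $x$ the incumbent if there is none or if $x$ has a larger value of $h(\cdot,y)$.

**Algorithm 3:** Solution of the block problem.

1. Set $X=B_k$.
2. While $|X|>K/k$:

   a) Draw $K/k$ elements of $X$ uniformly and independently, and let $R$ be the set drawn. Apply Property 5 to the function equal to $f$ on $R$ and to $-\infty$ elsewhere. For each $y$, this gives a maximizer $\sigma(y)$ of $h(\cdot,y)$ over $R$. Offer it to $y$, and put $g(y)=h(\sigma(y),y)$.

   b) The function $-g(y)=-f(\sigma(y))+\langle-\sigma(y)y^T\rangle$ is compressed. Use Property 5 to list, for each $x$, the $2k$ best vectors $y$ for the score $x^TAy-g(y)$.

   c) Call $x\in X$ *light* if $h(x,y)\le g(y)$ for the last $y$ in its list.

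   d) To each $y$, offer the best light $x$ whose list contains $y$, if there is one. Remove all light vectors from $X$.
3. If $X$ is not empty, carry out step 2a) with $R=X$ in place of the random sample.

**Property 6:** The final incumbents of Algorithm 3 always solve the block problem. The expected time is $\tilde O(k^\varepsilon K)$.

*Proof:* Let $x$ be light. If $y$ is in its list, step 2d) leaves $y$ with an incumbent at least as good as $x$. Otherwise, the order of the list gives $h(x,y)\le g(y)$, and the same conclusion follows from step 2a). Step 3 treats all vectors that were never removed. This proves correctness.

Steps 2a)–c) and 3 take expected time $\tilde O(k^\varepsilon K)$ by Property 5.

In step 2d) there are at most $2kK$ pairs $(x,y)$. Group them by $y$. Within each group, match the pairs two by two and retain the better one, together with any unmatched pair. These comparisons have values
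$$f(x)-f(x')+\langle xy^T-x'y^T\rangle,$$
so they form a batch of order $K$. After $\log(2k)$ repetitions, a group of initial size $m$ has size $\lceil m/(2k)\rceil$. At most $2K$ pairs remain, and they are evaluated directly. By Property 4, this step also takes expected time $\tilde O(k^\varepsilon K)$.

It remains to count the iterations. Fix $X$ and $y$, and put $n=K/k$. The $j$-th best vector of $X$ satisfies $h(x,y)>g(y)$ only if none of the $j$ best vectors is drawn. The expected number of vectors satisfying this inequality is thus at most
$$\sum_{j=1}^{|X|}\left(1-\frac j{|X|}\right)^n\le\frac{|X|}{n+1}.$$
Summing over $y$, there are at most $k|X|$ pairs with $x\in X$ and $h(x,y)>g(y)$ in expectation.

A vector of $X$ that is not light belongs to at least $2k$ such pairs. Hence an iteration leaves at most $|X|/2$ vectors in expectation. By Markov's inequality, more than $j$ iterations occur with probability at most $k2^{-j}$. The expected number of iterations is therefore $O(\log k)$. The time bound for one iteration holds conditionally on the preceding ones, which completes the proof. ■

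### D. Algorithm Implementation

The block problem also has a deterministic solution in time $O(kK)$: compute the winners of all nodes in the proof of Property 5, with $\phi=f$, by direct comparisons. This is used to cap the running time.

**Algorithm 4:** Solution of the L-Band problem.

1. Tabulate $\Gamma_{L-1}$.
2. For $i=L-1,\ L-1+k,\ \dots,\ N-k$:

   a) Form $A$, tabulate $G$, and carry out the preprocessing of Property 2.

   b) For each $z$, run Algorithm 3 on $f=\Gamma_i(\cdot,z)$ with fresh random bits. If it has not finished after $kK$ operations, abandon it and use the deterministic solution.

   c) Store the maximizers and compute $\Gamma_{i+k}$ from (2).
3. Maximize $\Gamma_N$ and recover $w$ by following the stored maximizers backwards.

By Properties 1 and 6, Algorithm 4 always solves (1).

## V. EXAMPLE

The instance of [1, Section V] has $N=4$ and $L=3$. It is too small to show a saving, but with $k=2$ it illustrates (2) and the role of the sample. The vector $z$ is empty, and
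$$A=\begin{bmatrix}-4&0\\2&-4\end{bmatrix}.$$
The values of $f(x)$ and $h(x,y)$ are as follows, with the maximum for each $y$ in bold.

| $x$ | $f(x)$ | $y=(1,1)$ | $y=(-1,1)$ | $y=(1,-1)$ | $y=(-1,-1)$ |
|---|---|---|---|---|---|
| $(1,1)$ | 9 | 3 | 7 | 11 | 15 |
| $(-1,1)$ | 1 | 3 | −9 | 11 | −1 |
| $(1,-1)$ | 19 | 17 | **29** | 9 | **21** |
| $(-1,-1)$ | 19 | **25** | 21 | **17** | 13 |

The sample $R=\{(1,1),(-1,-1)\}$ gives $g=(25,21,17,15)$. Only two of the sixteen pairs exceed $g$, both with $x=(1,-1)$. For this $x$, the scores $x^TAy-g(y)$ are $(-27,-11,-27,-13)$. Step 2b) thus places those two pairs first without using $f(1,-1)$.

Adding $G=(20,-4,14,6)$ to the column maxima gives $\Gamma_4=(45,25,31,27)$, so $\gamma^*=45$.

## VI. COMPUTATIONAL EFFICIENCY

*Proof of Theorem 1(a):* Choose $\varepsilon$ with $(1-\varepsilon)/4>c$. If $L$ is below the constant required in Section IV, recursion (2) with $k=1$ solves the problem deterministically in time $O(N)$. Otherwise use Algorithm 4.

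Its main loop has at most $N/k$ iterations. In each of them, steps 2a) and 2c) take time $O(2^L)$, and step 2b) solves $2^{L-1}/K$ block problems. A block problem takes time at most $CkK$, for a constant $C$. This gives the worst case bound $O(N2^L)$.

The deterministic solution is used only after $kK$ operations have been spent, so it changes the time of a block problem by at most a constant factor. By Property 6, the expected time of each block problem, conditionally on the past, is at most some $\mu=\tilde O(k^\varepsilon K)$. Since $k>L^{1/4}/2$, the total expected time is

$$\tilde O\big(N2^L/k^{1-\varepsilon}\big)=O(N2^L/L^c). \tag{4}$$

Let $T\ge2^{L-1-k}$ be the total number of block problems. By the Azuma–Hoeffding inequality, their total time exceeds $T(\mu+K)$ with probability at most $\exp(-T/(2C^2k^2))$. For large $L$ this is at most $\exp(-2^{L/2})$. ■

Part (b) is proved in the appendix.

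Every real number formed by either algorithm is an integer combination of the data with coefficients $L^{O(1)}$. No information is packed into real registers. In particular, the same bounds hold on an ordinary word machine when the data are integers that fit in a word.

A routine reduction explains why the base $2$ is retained. The primal pathwidth hypothesis [10] asserts that, for every $\delta>0$, 3-SAT cannot be solved in time $(2-\delta)^\omega$ times a polynomial, given a path decomposition of width $\omega$ of the primal graph. For randomized algorithms, the randomized form of the hypothesis is meant.

**Property 7:** Under this hypothesis, problem (1) cannot be solved in time $(2-\delta)^LN^{O(1)}$ for any $\delta>0$, even when the data are bounded integers stored in words.

*Proof:* Repeat bags so that each clause has its own bag containing its variables. Each variable occupies an interval of bags, so the variables can be assigned to $\omega+1$ tracks without overlap. For each bag in turn, create one $0/1$ variable per track and one auxiliary variable $t$.

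Penalize copies $a,a'$ of the same variable in consecutive bags by $(a-a')^2$. Penalize a clause by $(s-t-1)(s-t-2)$, where $s$ is the sum of its literals in its own bag. This term is nonnegative, and it vanishes for some $t$ exactly when $s\in\{1,2,3\}$.

The total penalty has minimum zero exactly when the formula is satisfiable, and its band size is at most $\omega+3$. Passing to $\pm1$ variables, multiplying by $-8$ and dropping the constant gives an instance of (1) with bounded integer data. ■

## VII. CONCLUSIONS

With randomization and table lookup, the L-Band problem with real data can be solved faster than dynamic programming by a factor $L^c$. Every $c<1/4$ is attained without error, and every $c<1/3$ with error probability at most $2^{-L}/N$. The gain over the bound of [1] is a factor $NL^c$, and multiplications and divisions are still avoided. The hidden constants are large, and no advantage is claimed for the band sizes of current MPC applications. Whether a deterministic algorithm achieves a similar saving is left open.

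## APPENDIX

This appendix proves Theorem 1(b). Choose $\varepsilon$ with $(1-\varepsilon)/3>c$. Bounded $L$ is handled as before. Otherwise, let $k$ now be the largest power of two with $k^3\le L$, and let $K=2^k$.

Call a record *short* if it has $O(k\log k)$ bits and *long* if it has $O(k^2\log k)$ bits. Both lengths are $o(L)$, so Property 2(a) and simulation (3) remain valid. Different tapes may have different cell lengths, with $b$ in (3) the largest of them. Consequently:

- Properties 2(b) and 2(c) hold for short records.
- A scan of $O(kn)$ long records takes time $\tilde O(n)$.

The task is therefore to avoid sorting long records.

*Short representations.* Outside Algorithm 1, every offset is a signed sum of $O(1)$ outer products of vectors of $B_k$. Store it as the list of these vectors. All records used there, including the tournament records, are then short.

Inside Algorithm 1, consider a test with ancestor $(u,v,D)$. One of its current indices depends only on $u$, and the other only on $v$. Its offset has the form
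$$D+P_u+Q_v.$$
Both claims follow by induction, since step 5 replaces the right index, and changes the offset, in a way that depends only on that right index. The two index maps and the arrays $P,Q$ are updated entry by entry, in time $O(n)$ per stage. The matrices $P_u,Q_v$ have entries $O(k^2)$.

A test can thus be stored as a short record containing its ancestor and its current indices. Direct evaluation still takes time $O(1)$.

The only operation that remains is the sorting of pieces by offset value during thinning. Use Batcher's sorting network [18], which has depth $O(\log^2k)$ on $k$ elements. Each layer gives a list of at most $kn$ *questions*, each asking for the sign of

$$\langle D-D'\rangle+\langle P_u\rangle+\langle Q_v\rangle-\langle P_{u'}\rangle-\langle Q_{v'}\rangle. \tag{5}$$

It suffices to answer such a list in expected time $\tilde O(n)$.

*Passing to integers.* In the spirit of [7], replace $A$ in (5) by an integer matrix $\hat A$ that gives every offset value the same sign. To obtain it, impose for each offset $D$ the constraint that $\sum d_{\mu\nu}\hat a_{\mu\nu}$ be at least $1$, equal to $0$, or at most $-1$, according to the sign of $\langle D\rangle$.

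A positive multiple of $A$ satisfies this system. It has $k^2$ unknowns and coefficients bounded by $k^3$. By Cramer's rule, clearing the denominator of a basic feasible solution gives an integer solution with entries of $O(k^2\log k)$ bits. A basic feasible solution can be found with a number of bit operations polynomial in the size of the system [19]. This is $2^{o(L)}$ and is included in the preprocessing.

Each question now asks for the sign of $Z=Z_1+\dots+Z_5$, where the $Z_\ell$ are integers with $|Z_\ell|<2^\lambda$ and $\lambda=O(k^2\log k)$. Each $Z_\ell$ is determined either by the short record of the question or by one entry of $P$ or $Q$.

*Witnesses.* Put $\Sigma_j=\sum_{\ell=1}^5\lfloor Z_\ell/2^j\rfloor$. Then
$$\Sigma_0=Z,\qquad|\Sigma_\lambda|\le5,\qquad0\le\Sigma_j-2\Sigma_{j+1}\le5,\qquad\Sigma_j\le Z/2^j<\Sigma_j+5.$$

Call a pair of integers $(j,s)$ *admissible* if $0\le j\le\lambda$, $|s|\le15$, and either $j=0$ or $|s|>5$. Call it a *witness* if, in addition, $\Sigma_j=s$. For a witness, $Z$ and $s$ have the same sign.

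If $|\Sigma_0|\le5$, then $(0,\Sigma_0)$ is a witness. Otherwise, bisection finds $j$ with $|\Sigma_j|>5\ge|\Sigma_{j+1}|$, and $(j,\Sigma_j)$ is a witness. Hence a witness is found with $O(\log k)$ *probes*. A probe asks whether a given $\Sigma_j$ lies in $[-15,15]$ and, if so, for its value.

Answer the probes modulo one uniformly random prime of $3k$ bits, taken from a precomputed list. To obtain the residues of $\lfloor Z_\ell/2^j\rfloor$ for all questions, sort the short requests by the entry of $P$ or $Q$ they need, scan them together with that array, and sort the short answers back. The first summand needs only a scan. One probe for every question thus takes total time $\tilde O(n)$.

Over all questions, all $j$ and all $|s|\le15$, there are $O(kK\lambda)$ nonzero integers $\Sigma_j-s$. Each has $O(\lambda)$ prime divisors, while there are $\Omega(K^3/k)$ primes to choose from. For large $L$, all probes are therefore correct with probability at least $1/2$.

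*Checking the witnesses.* In each preprocessing, draw independent uniform integers $r_1,\dots,r_{kK}$ from $[0,2^\kappa)$, where $\kappa=3(L+\lceil\log N\rceil)$. Let $(j_t,s_t)$ be the pair proposed for question number $t$. Accept the proposals if every question has an admissible pair and

$$\sum_t r_t\big(\Sigma^{(t)}_{j_t}-s_t\big)=0. \tag{6}$$

Otherwise repeat with a new prime. Correct proposals are always accepted, so at most two attempts are needed in expectation.

The left side of (6) splits into six sums of the form $\sum_tr_tY_t$, one for each summand $Z_\ell$ and one for $s_t$. For each sum, the long records $(t,Y_t)$ are produced by sorting short requests and scanning, as above. The sum does not depend on the order of these records, so they need not be sorted back.

A table gives the contribution of a whole word of such records. It has at most $2^{L/4}$ entries, each computed with $L^{O(1)}$ shifts and additions, and all sums have $O(L+\log N)$ bits. The records occupy $\tilde O(n)$ words, so (6) is checked in time $\tilde O(n)$. The check can be implemented with an operation count that does not depend on the numbers $r_t$.

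*Error probability and time.* Retain the cap in step 2b) of Algorithm 4. The total time, and hence the number of checks, is then always $O(N2^L)$.

Compare the actual execution with an ideal one that uses the same other random choices and is charged the same operation counts, but accepts proposals exactly when all of them are witnesses. The ideal execution is correct. Its lists of questions take expected time $\tilde O(n)$, so the analysis leading to (4) applies. Since now $k>L^{1/3}/2$, its expected time is $O(N2^L/L^c)$.

The ideal execution is independent of the numbers $r_t$. A fixed list of admissible pairs that are not all witnesses satisfies (6) with probability at most $2^{-\kappa}$, because some $r_t$ has a nonzero coefficient. The two executions agree until the first such false acceptance. By the union bound, they differ with probability at most
$$O(N2^L)\,2^{-\kappa}\le2^{-L}/N$$
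for large $L$. This bounds the error probability. By the cap, the exceptional event adds only $O(1)$ to the expected time. ■
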